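# A Short Convergence Proof for the Self-Organizing $Q^{-1/2}$ Algorithm

Claude

*Autonomous unpublished manuscript*

***Abstract*—Chatterjee and Roychowdhury proved that a single-layer learning rule converges with probability one to $Q^{-1/2}$, where $Q$ is the correlation matrix of its inputs. We give an elementary proof of their theorem. A quadratic Lyapunov function takes the place of the explicit solution of a Riccati equation, and a first-exit argument bounds the weights by explicit constants. No differential equation or stochastic approximation theorem is used. The proof retains the original generality: the data may be dependent, nonstationary, and influenced by the weights, and the gains need not be square summable.**

***Index Terms*—Adaptive learning, inverse square root, Lyapunov function, stochastic approximation.**

## I. Introduction

This study concerns the learning rule

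$$W(k+1)=W(k)+\eta(k)\big(I-W(k)\mathbf x(k)\mathbf x(k)^TW(k)\big), \tag{1}$$

where $\mathbf x(k)\in R^d$ is the input, $\eta(k)$ is a scalar gain, and $W(0)$ is symmetric and nonnegative definite. Chatterjee and Roychowdhury [2] use it to train the first layer of their networks for Gaussian, linear discriminant, and Bhattacharyya distance features. All three networks rest on Theorem 1 of [2], which states that $W(k)$ tends with probability one (w.p.1) to the symmetric positive definite matrix $Q^{-1/2}$.

### A. Arguments Used in this Study

Our proof of that theorem has three ingredients.

*Averaging:* The input forgets its past, so its outer products have conditional mean close to $Q$ over a block of fixed length. One supermartingale controls the fluctuations.

*Lyapunov Function:* In the variable $Z=Q^{1/4}WQ^{1/4}$, the mean update decreases $\mathrm{tr}[(Z-I)^2]$ at a uniform relative rate on the whole nonnegative definite cone. The computation takes two lines and does not require $W$ to commute with $Q$.

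*Bound on the Weights:* If an eigenvalue crosses a prescribed level for the first time, testing its eigenvector against one recent input gives a contradiction.

The only limit theorem we quote is that a nonnegative supermartingale converges w.p.1 to a finite limit [9, Ch. 11].

### B. Earlier Convergence Analyses

*The Original Proof:* The argument in [2] invokes Ljung's theorem [6] to pass to an ordinary differential equation (ODE). It then establishes uniqueness for the ODE, solves it by diagonalizing a Hamiltonian matrix, and extracts a domain of attraction from the solution. All of these steps are removed here. From [2] we keep the use of windows of $d$ inputs and the gain condition that preserves nonnegativity. From [6] we take the idea of comparing the input with that of a system whose weights are frozen.

*Related Algorithms:* Aliyari Ghassabeh and Abrishami Moghaddam [1] study related rules for $Q^{-1/2}$ through a cost function. Godichon-Baggioni, Lu, and Portier [3] prove convergence of a version of (1) inside an AdaGrad method. They allow unbounded inputs, but they skip large updates, draw independent samples, and use gains proportional to $k^{-\gamma}$ with $\gamma>3/4$. Their result therefore does not contain the theorem of [2].

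*Supermartingale Methods:* Our Lemma 2 follows the method of Robbins and Siegmund [8]. Liu, Xie, and Zhang [5] apply that method to the squared excess of a process over a threshold, with square-summable gains. We use the same device with a higher power. General theories for gains that are not square summable appear in [4] and [7], and grouping steps into blocks is standard. Our contributions are the Lyapunov identity, the first-exit bound, and the short proof that they make possible.

Section II describes the data model. Section III proves the theorem, and Section IV concludes. The deterministic bounds are proved in the Appendix.

## II. Model for the Training Data

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\lambda_1$, $\lambda_d$ for the largest and smallest eigenvalues. Inequalities between symmetric matrices are in the sense of quadratic forms. For a constant $\rho>0$, specified in Lemma 4, let

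$$K=\{W=W^T:\ 0\le W\le\rho I\}.$$

As in [2], the inputs are generated by a system

$$\xi(k)=g(k,W(k),\xi(k-1),\mathbf e(k)),\qquad \mathbf x(k)=h(k,W(k),\xi(k)), \tag{2}$$

whose linear form is

$$\xi(k)=A(W(k))\xi(k-1)+B(W(k))\mathbf e(k),\qquad \mathbf x(k)=C(W(k))\xi(k). \tag{3}$$

The vectors $\mathbf e(k)$ are independent and uniformly bounded, with otherwise arbitrary distributions. The initial values $W(0)$ and $\xi(-1)$ are bounded and independent of them. Let $\mathcal F_k$ be generated by the initial values and $\mathbf e(0),\dots,\mathbf e(k)$.

The system is *frozen* at $U\in K$ when every $W(k)$ in it is replaced by $U$. Let $\mathbf x_U(k)$ be the output of the frozen system started from the zero state. Let $\mathbf x_U(k;m,\xi)$ be its output at time $k$ when it is placed in state $\xi$ at time $k-m$.

The stability and regularity conditions on the system are adopted in [2] by reference to [6]. For (2), they require bounded states, exponential stability of the frozen systems, and Lipschitz dependence on the weights. We need them only in the following form, for each $U\in K$ and with nonrandom constants.

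**S1.** The states and outputs of the actual system and of the frozen system are bounded.

**S2.** As $m\to\infty$, $\mathbf x_U(k;m,\xi)-\mathbf x_U(k;m,0)\to0$ uniformly in $k\ge m$, in the noise, and in $\xi$ on bounded sets.

**S3.** For each $m$ there is a constant $L_{U,m}$ such that

$$\|\mathbf x(k)-\mathbf x_U(k;m,\xi(k-m))\|\le L_{U,m}\max_{k-m\le j\le k}\|W(j)-U\|.$$

For (3), the conditions are that $A$, $B$, $C$ are Lipschitz on $K$ and that each $A(U)$ has spectral radius less than one. The Appendix checks that S1–S3 then hold as long as the weights remain in $K$.

## III. Convergence of the Training Algorithm

### A. Assumptions and Averaging of the Inputs

*Assumption (A1):* $\|\mathbf x(k)\|\le\beta$ for all $k$. There is a positive definite $Q$ such that $E[\mathbf x_U(k)\mathbf x_U(k)^T]\to Q$ for each $U\in K$.

*Assumption (A2):* The gains are positive and nonincreasing, $\sum\eta(k)=\infty$, $\sum\eta(k)^r<\infty$ for some $r>1$, and $\limsup\,(\eta(k)^{-1}-\eta(k-1)^{-1})<\infty$.

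*Assumption (A3):* The inputs come from (2) or (3), under the conditions of Section II.

When the system does not involve the weights, the limit in A1 is simply $E[\mathbf x(k)\mathbf x(k)^T]\to Q$. When it does, the expectation is taken at fixed weights. This is the convention of [6], and it is what yields the mean update $I-WQW$ in condition L2 and equation (13) of [2].

Below, "for large $k$" means beyond a nonrandom index. Observe that $W(k)\in K$ implies

$$\|W(k+1)-W(k)\|\le(1+\beta^2\rho^2)\,\eta(k). \tag{4}$$

*Lemma 1:* Let A1–A3 hold, and let $W(k)\in K$ for all $k$. For every $\delta>0$ there is an integer $m$ such that, for large $k$,

$$\big\|E[\mathbf x(k)\mathbf x(k)^T\mid\mathcal F_{k-m}]-Q\big\|\le\delta\quad\text{w.p.1}.$$

*Proof:* Fix $U\in K$. By S1–S3, we can choose first $m_U$ and then $\tau_U>0$ so that $\mathbf z=\mathbf x_U(k;m_U,0)$ has two properties for all $k\ge m_U$:

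1) $\mathbf z\mathbf z^T$ is within $\delta/3$ of $\mathbf x_U(k)\mathbf x_U(k)^T$;
2) $\mathbf z\mathbf z^T$ is within $\delta/3$ of $\mathbf x(k)\mathbf x(k)^T$ whenever $\|W(j)-U\|\le2\tau_U$ for $k-m_U\le j\le k$.

Cover $K$ by finitely many balls $\|W-U\|<\tau_U$, and let $m$ be the largest of their $m_U$. For each center $U$, consider the event $\|W(k-m)-U\|<\tau_U$, which belongs to $\mathcal F_{k-m}$. By (4), property 2) applies on this event for large $k$.

Since $\mathbf z$ is independent of $\mathcal F_{k-m}$, on this event the conditional expectation in the lemma is within $\delta/3$ of $E[\mathbf z\mathbf z^T]$. By property 1) and A1, $E[\mathbf z\mathbf z^T]$ is within $2\delta/3$ of $Q$ for large $k$. These finitely many events cover the sample space. □

The next lemma converts a negative drift into a bound that holds w.p.1.

*Lemma 2:* Let $\{v_n\}$ be bounded and adapted to a filtration $\{\mathcal G_n\}$. Let $a_n>0$ be constants with $\sum a_n=\infty$ and $\sum a_n^p<\infty$ for an integer $p\ge3$. Suppose that, for constants $L$, $\varepsilon$ and all $n\ge n_0$,

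$$|v_{n+1}-v_n|\le La_n,\qquad E[v_{n+1}-v_n\mid\mathcal G_n]\le-a_n\ \text{ on }\{v_n>\varepsilon\}.$$

Then $\limsup v_n\le\varepsilon$ w.p.1.

*Proof:* Put $u_n=\max(v_n-\varepsilon,0)$. Taylor's formula for $v\mapsto\max(v-\varepsilon,0)^p$ gives

$$E[u_{n+1}^p\mid\mathcal G_n]\le u_n^p-pa_nu_n^{p-1}+p^2L^2a_n^2(u_n+La_n)^{p-2}.$$

Choose $M\ge0$ such that $p^2L^2(s+L)^{p-2}\le s^{p-1}+M$ for all $s\ge0$. Taking $s=u_n/a_n$ bounds the last term above by $a_nu_n^{p-1}+Ma_n^p$. Hence

$$u_n^p+\sum_{n_0\le j<n}a_ju_j^{p-1}+M\sum_{j\ge n}a_j^p$$

is a nonnegative supermartingale, and it converges w.p.1. It follows that $\sum a_ju_j^{p-1}$ is finite and that $u_n$ converges. Since $\sum a_j=\infty$, the limit of $u_n$ is zero. □

### B. A Quadratic Lyapunov Function

Define

$$Z=Q^{1/4}WQ^{1/4},\qquad V(W)=\mathrm{tr}[(Z-I)^2],\qquad \mu=\lambda_d(Q)^{1/2}.$$

Thus $V(W)$ is the squared Frobenius norm of $Q^{1/4}(W-Q^{-1/2})Q^{1/4}$, and our goal is to show that $V(W(k))\to0$. Let $V'(W)[H]$ denote the derivative of $V$ in the direction $H$.

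*Lemma 3:* For every symmetric $W\ge0$,

$$V'(W)[I-WQW]\le-2\mu V(W).$$

*Proof:* Put $R=Q^{1/2}$. Then $Q^{1/4}(I-WQW)Q^{1/4}=R-ZRZ$, and cyclic invariance of the trace gives

$$V'(W)[I-WQW]=2\,\mathrm{tr}[(Z-I)(R-ZRZ)]=-2\,\mathrm{tr}\big[R\,(Z-I)^2(Z+I)\big]. \tag{5}$$

Since $Z\ge0$, we have $(Z-I)^2(Z+I)\ge(Z-I)^2\ge0$. The claim now follows from $R\ge\mu I$. □

### C. $W(k)\in K$ for All $k$, and the Main Theorem

The remaining assumption is called *uniform general position* in [2].

*Assumption (A4):* There is a constant $\sigma>0$ such that every matrix $[\mathbf x(k),\dots,\mathbf x(k+d-1)]$ has smallest singular value at least $\sigma$.

*Lemma 4:* Let $\|\mathbf x(k)\|\le\beta$, let the gains be positive and nonincreasing, and let $W(0)$ be symmetric and nonnegative definite. Let $\rho>0$ be a constant satisfying

$$\eta(0)\,(\beta^2\rho^2-1)\le\rho. \tag{6}$$

Suppose that either

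(a) A4 holds and $\rho\ge d\eta(0)+\max\{\lambda_1(W(0)),\,3d/\sigma\}$; or

(b) $\rho$ is any uniform upper bound for $\lambda_1(W(k))$.

Then $W(k)\in K$ for all $k$.

*Proof:* See the Appendix. □

For any bounded $W(0)$, conditions (6) and (a) can be met by taking $\eta(0)$ small enough.

*Theorem 1:* Let A1–A4 hold. Let $W(0)$ be a possibly random, symmetric, nonnegative definite matrix, and let $W(0)$ and $\eta(0)$ satisfy the bounds of Lemma 4. Then algorithm (1) satisfies $W(k)\to Q^{-1/2}$ w.p.1.

*Proof:* By Lemma 4, $W(k)\in K$ for all $k$. In this proof, $c_1,c_2,c_3$ depend only on $d,\beta,\rho,Q$.

Let $\varepsilon>0$, and let $\delta\in(0,1)$ be chosen below. Take $m$ from Lemma 1, fix an integer $\ell\ge m/\delta$, and put

$$\bar X(k)=\frac1\ell\sum_{j=k}^{k+\ell-1}\mathbf x(j)\mathbf x(j)^T.$$

Lemma 1 and the tower property apply to all but the first $m$ terms of this sum. Therefore, for large $k$,

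$$\|E[\bar X(k)\mid\mathcal F_k]-Q\|\le\delta+\frac m\ell(\beta^2+\|Q\|)\le c_1\delta. \tag{7}$$

By A2, $\eta(k)/\eta(k+1)=1+O(\eta(k))\to1$. By (4), the weights move by $O(\eta(k))$ within the block. Summing (1) over the block thus gives

$$W(k+\ell)-W(k)=\ell\eta(k)\big[I-W(k)\bar X(k)W(k)+o(1)\big],$$

where $o(1)$ is bounded by a nonrandom sequence tending to zero.

Let $\Delta(k)=V(W(k+\ell))-V(W(k))$. Since $V$ is quadratic and $K$ is bounded, (4) gives $|\Delta(k)|\le c_2\ell\eta(k)$. Expanding $V$ about $W(k)$, and using (7) and Lemma 3, we obtain

$$E[\Delta(k)\mid\mathcal F_k]\le\ell\eta(k)\big[-2\mu V(W(k))+c_3\delta+o(1)\big]. \tag{8}$$

Choose $\delta$ so that $c_3\delta<\mu\varepsilon$. For large $k$, the right side of (8) is then at most $-\mu\varepsilon\ell\eta(k)$ whenever $V(W(k))>\varepsilon$.

Now apply Lemma 2 with

$$v_n=V(W(n\ell)),\qquad\mathcal G_n=\mathcal F_{n\ell},\qquad a_n=\mu\varepsilon\ell\,\eta(n\ell),$$

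and any integer $p\ge\max(r,3)$. Here $\sum a_n\ge\mu\varepsilon\sum\eta(k)=\infty$ because the gains are nonincreasing. We conclude that $\limsup_n V(W(n\ell))\le\varepsilon$ w.p.1. By (4), the same bound holds along all indexes $k$. Taking $\varepsilon=1,\frac12,\frac13,\dots$ shows that $V(W(k))\to0$ w.p.1. □

### D. Further Remarks on the Hypotheses

*Comparison of the Bounds:* Equations (27) and (29) of [2] impose

$$\lambda_1(W(0))<\frac d\alpha,\qquad \rho=d\eta(0)+\frac d\alpha,\qquad \eta(0)<\frac{\rho}{\rho^2\beta^2-1},$$

for a constant $\alpha>0$ attributed to A4. Case (a) gives these same formulas with the explicit value $\alpha=\sigma/3$.

In [2], $\alpha$ is defined as an infimum along the trajectory of the algorithm. Its positivity is not evident from A4, which controls only one input in each window. If that definition does give a positive constant, the corresponding $\rho$ is an upper bound for $\lambda_1(W(k))$, as we check at the end of the Appendix. Case (b) then applies. Theorem 1 therefore covers the original statement with either choice of $\alpha$.

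*Nonpositive Initial Weights:* Replacing $W$ by $-W$ turns the companion rule (16) of [2] into (1). Its convergence to $-Q^{-1/2}$ needs no separate argument.

## IV. Concluding Remarks

Two facts about algorithm (1) account for its convergence: 1) the weights stay in $K$; and 2) the mean update obeys identity (5). Lemmas 1 and 2 serve only to accommodate dependent data and slowly decreasing gains. For independent inputs with correlation $Q$ and square-summable gains, Lemmas 3 and 4 immediately give

$$E[V(W(k+1))\mid\mathcal F_{k-1}]\le(1-2\mu\eta(k))\,V(W(k))+O(\eta(k)^2),$$

and the usual supermartingale argument [8] finishes the proof.

## Appendix

*Proof of Lemma 4:* We use induction, starting from $W(0)\in K$. Suppose that $W(k)\in K$ for all $k<n$.

For the lower bound, write $W=W(n-1)$ and $\eta=\eta(n-1)$. Since $\mathbf x\mathbf x^T\le\beta^2I$ for every input $\mathbf x$,

$$W(n)\ge W+\eta(I-\beta^2W^2).$$

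The function $\lambda+\eta(1-\beta^2\lambda^2)$ is concave, positive at $0$, and nonnegative at $\rho$ by (6). It is therefore nonnegative at every eigenvalue of $W$, so $W(n)\ge0$. This settles case (b).

In case (a), suppose that $W(n)\mathbf q=\lambda\mathbf q$ with $\|\mathbf q\|=1$ and $\lambda>\rho$. Each step adds at most $\eta(0)I$, so $n>d$. By A4, there is an index $j$ with $n-d\le j<n$ and $|\mathbf q^T\mathbf x(j)|\ge\sigma/\sqrt d$. With $\mathbf y(i)=W(i)\mathbf x(i)$, write

$$W(n)=W(j)+tI-P,\qquad t=\sum_{i=j}^{n-1}\eta(i),\qquad P=\sum_{i=j}^{n-1}\eta(i)\mathbf y(i)\mathbf y(i)^T. \tag{9}$$

Note that $t\le d\eta(j)\le d\eta(0)\le\rho$. Since $\mathbf q^TW(j)\mathbf q\le\rho<\lambda$, equation (9) gives $\mathbf q^TP\mathbf q<t$. Keeping only the term $i=j$ of $P$, we get

$$|\mathbf q^T\mathbf y(j)|\le\sqrt d.$$

Since $W(n)\ge0$, equation (9) also gives $P\le2\rho I$. By (6), $\eta(0)\rho\beta^2\le1+\eta(0)/\rho\le2$. The Cauchy–Schwarz inequality for the form $P$ now yields

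$$|\mathbf q^TP\mathbf x(j)|\le(t\cdot2\rho\beta^2)^{1/2}\le2\sqrt d.$$

Multiplying (9) by $\mathbf q^T$ on the left and $\mathbf x(j)$ on the right, we find

$$(\lambda-t)\frac{\sigma}{\sqrt d}\le|(\lambda-t)\,\mathbf q^T\mathbf x(j)|=|\mathbf q^T\mathbf y(j)-\mathbf q^TP\mathbf x(j)|\le3\sqrt d.$$

Hence $\lambda\le d\eta(0)+3d/\sigma\le\rho$, a contradiction. □

*Verification of S1–S3 for the Linear Model:* Let $W(k)\in K$ for all $k$. Each $U\in K$ has a neighborhood on which some fixed power of $A(\cdot)$ has norm at most $1/2$. By compactness, a common multiple $N$ of finitely many of these exponents gives $\|A(U)^N\|\le1/2$ throughout $K$.

By (4), the product $A(W(k+N))\cdots A(W(k+1))$ then has norm at most $3/4$ for large $k$. The forcing terms in (3) are bounded, so the actual and frozen states and outputs are bounded. This is S1. The difference in S2 equals $C(U)A(U)^m\xi$, which tends to zero. Finally, S3 follows by applying the Lipschitz bounds over $m$ steps with bounded states. □

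*Check of the Constant Used in [2]:* This check adapts the argument of [2, Lemma 4] and is needed only for the comparison in Section III-D. Write $\lambda(k)=\lambda_1(W(k))$, and let $c(k)$ be the component of $\mathbf x(k)$ along a leading unit eigenvector of $W(k)$. Choose $\theta(k)\in[0,1]$ so that

$$\lambda(k+1)=\lambda(k)+\eta(k)-\eta(k)\theta(k)\|\mathbf y(k)\|^2.$$

In [2], $\alpha^2$ is the infimum of the nonzero values of $\theta(k)c(k)^2$. Assume that $\alpha>0$ and $\lambda(0)\le d/\alpha$, and consider the steps at which $\lambda(k)>d/\alpha$.

If $\theta(k)c(k)^2=0$, then $\lambda$ rises by exactly $\eta(k)$, and we call the step *free*. Otherwise, $\|\mathbf y(k)\|^2\ge c(k)^2\lambda(k)^2$ shows that $\lambda$ falls by at least $(d^2-1)\eta(k)\ge(d-1)\eta(k)$.

There cannot be $d$ consecutive free steps. By (9), a leading eigenvector at the end of such a run would be a leading eigenvector throughout, and orthogonal to each $\mathbf y(j)$ in the run. It would then be orthogonal to $d$ consecutive inputs, contrary to A4.

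Because the gains are nonincreasing, each step that is not free offsets the free steps immediately after it. In an excursion above $d/\alpha$, only the entering step and at most $d-1$ initial free steps remain. Thus $\lambda(k)\le d/\alpha+d\eta(0)$ for all $k$. □
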